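# On the optimal complex extrapolation of the Cayley transform: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A\in\mathbb C^{n,n}$ be such that the convex hull $\mathscr H$ of its spectrum does not contain the origin. Hadjidimos and Tzoumas [Linear Algebra Appl. 430 (2009) 619–632] showed that exactly one $\omega\in\mathbb C$ minimizes the spectral radius of $(I+\omega A)^{-1}(I-\omega A)$. Unless $\mathscr H$ is a point, their algorithm finds it from a circle determined by two or three vertices of $\mathscr H$. We give a short, self-contained proof of this result, including the explicit formulas and the rule for selecting the vertices. Uniqueness and the reduction to two or three vertices both follow from the fact that an open chord of a disk lies in its interior. The two-point solution then follows from uniqueness and the symmetry $u\mapsto1/u$.

*AMS classification:* Primary 65F10

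*Keywords:* Cayley transform; Extrapolation; Convex hull; Capturing circle; Visibility angle

## 1. Introduction and preliminaries

The extrapolated Cayley transform governs the convergence of several iterative methods, among them the Hermitian/Skew-Hermitian splitting method (see [1,7,8]). We use the setting of Hadjidimos and Tzoumas [8].

**Definition 1.1.** For $A\in\mathbb C^{n,n}$, the *extrapolated Cayley transform* with parameter $\omega$ is

$$F_\omega:=(I+\omega A)^{-1}(I-\omega A),\qquad \omega\in\mathbb C\setminus\{0\},\quad -1\notin\sigma(\omega A).\tag{1.1}$$

**Definition 1.2.** We write $\mathscr H$ for the convex hull of the spectrum $\sigma(A)$ and $V=\{z_1,\dots,z_l\}$ for its set of vertices, so that $V\subset\sigma(A)\subset\mathscr H$. The polygon $\mathscr H$ may be a segment or a point.

**Main Assumption:** Throughout, $0\notin\mathscr H$.

**Problem I:** Find the values of $\omega$ in (1.1) at which the spectral radius $\rho(F_\omega)$ is least.

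The main result of [8] is the complete solution of Problem I, stated below as Theorems 3.1, 4.1 and 4.2. The proof in [8] takes from Hadjidimos [6] a lemma on the number of contact points, the solution for two points, and an algorithm based on Apollonius circles. It then uses two further arguments with Apollonius circles, one for uniqueness and one for the choice of a pair of vertices. We replace all of these by one inequality, (3.1), and one symmetry. No result of the cited papers is assumed.

Section 2 translates the problem into one about circles and discusses earlier work. Section 3 proves existence and uniqueness. Section 4 derives the formulas and the algorithm, and Section 5 contains some remarks.

## 2. The minimax problem and the capturing circles

For $u,\omega\in\mathbb C$ and a nonempty compact set $Z\subset\mathscr H$, put

$$h(u):=\left|\frac{1-u}{1+u}\right|,\qquad f_Z(\omega):=\max_{z\in Z}h(\omega z),$$

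with $h(-1):=\infty$. Then $\rho(F_\omega)=f_{\sigma(A)}(\omega)$. At the parameters excluded in (1.1) this function equals $1$ or $\infty$. Its minimum will be shown to be less than $1$, so we may minimize over all of $\mathbb C$. Also, $h(u)<1$ if and only if $\operatorname{Re}u>0$. Hence the condition $\operatorname{Re}(\omega a)>0$ for $a\in\sigma(A)$, which is imposed in [8], holds automatically at a minimum.

**Problem II:** Find the values of $\omega$ at which $f_{\mathscr H}(\omega)$ is least.

**Definition 2.1.** A circle with center $c$ and radius $R\ge0$ is a *capturing circle (cc)* of $Z$ if its closed disk contains $Z$ but not the origin. Its *ratio* is $R/|c|<1$. A *cc* of $Z$ with least ratio is called *optimal*.

The ratio is $\sin(\phi/2)$, where $\phi$ is the *visibility angle* between the tangents from the origin. So an optimal *cc* is also one of least visibility angle. In [8] a *cc* of $\mathscr H$ must pass through a vertex as well. This does not affect the optimum, since a circle missing all the vertices can be shrunk about its center.

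For $0\le\rho<1$, let $\gamma:=(1+\rho^2)/(1-\rho^2)$. This is an increasing bijection from $[0,1)$ onto $[1,\infty)$. Expanding the squares gives

$$|1-u|^2-\rho^2|1+u|^2=(1-\rho^2)\left(|u|^2-2\gamma\operatorname{Re}u+1\right).\tag{2.1}$$

The last factor is $|u-\gamma|^2-(\gamma^2-1)$. Therefore

$$\mathscr D_\rho:=\{u:h(u)\le\rho\}$$

is the closed disk with center $\gamma$ and radius $\sqrt{\gamma^2-1}$. We have $h=\rho$ on its boundary and $h<\rho$ in its interior. For $\omega\ne0$, let $\mathscr C(\omega,\rho)$ be the circle bounding the disk $\omega^{-1}\mathscr D_\rho$.

**Lemma 2.1** (cf. Theorems 2.3 and 2.4 of [8]). *Every circle with $0\le R<|c|$ equals $\mathscr C(\omega,\rho)$ for exactly one pair $(\omega,\rho)$, namely*

$$\omega=\frac{|c|}{c\sqrt{|c|^2-R^2}},\qquad \rho=\frac{R}{|c|+\sqrt{|c|^2-R^2}}.\tag{2.2}$$

*The ratio of $\mathscr C(\omega,\rho)$ is a strictly increasing function of $\rho$ alone, and $\mathscr C(\omega,\rho)$ is a cc of $Z$ if and only if $f_Z(\omega)\le\rho$.*

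**Proof.** The center and radius of $\mathscr C(\omega,\rho)$ are $c=\gamma/\omega$ and $R=\sqrt{\gamma^2-1}/|\omega|$. So $R/|c|=\sqrt{1-\gamma^{-2}}$, which is less than $1$ and increases strictly with $\rho$. Given $c$ and $R$, these equations have the single solution $\gamma=|c|/\sqrt{|c|^2-R^2}$, $\omega=\gamma/c$. Since $\rho=\sqrt{\gamma^2-1}/(\gamma+1)$, we obtain (2.2). Finally, $f_Z(\omega)\le\rho$ means that $Z\subset\omega^{-1}\mathscr D_\rho$. □

The ingredients of the next two sections have precedents. Capturing circles come from the study of classical extrapolation in [6], and Opfer and Schober [9] solved that problem for a segment by Lagrange multipliers. Our account of these two papers follows [8].

The closest work in method is that of Bennequin, Gander and Halpern on homographic best approximation [3], continued with Gouarin in [2]. There the convexity of disks such as $\mathscr D_\rho$ is applied to the parameter, and uniqueness is concluded by an equioscillation argument. Delourme and Halpern [5] treat a fully complex homographic problem through an alternation property and give formulas for its solution.

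Perturbing a minimizer so as to improve it at its extreme points is standard in Chebyshev approximation (see [4, Theorem 2.1]). The alternative between two and three points is familiar from the smallest enclosing circle [10]. The symmetry $x\mapsto ab/x$ of a positive interval $[a,b]$ was used by Wachspress [11] for real ADI parameters.

We claim none of these devices as new. The simplification lies in their order. Uniqueness is proved first, in a form that involves only the contact points and does not require counting them. The number of contact points, the two-point solution and the algorithm are then consequences of it.

## 3. Existence and uniqueness of the optimal capturing circle

**Lemma 3.1.** *Let $\emptyset\ne Z\subset V$. Under the Main Assumption, $f_Z$ attains a minimum $\rho_0<1$. If $\omega_0$ is any minimizer and $T:=\{z\in Z:h(\omega_0z)=\rho_0\}$, then*

$$f_T(\omega)>\rho_0\qquad\text{for all }\omega\ne\omega_0.\tag{3.1}$$

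**Proof.** Since $\mathscr H$ is compact, convex and misses the origin, some rotation $e^{i\theta}\mathscr H$ lies in the open right half-plane. Thus $r:=f_Z(e^{i\theta})<1$. The set $\{\omega:f_Z(\omega)\le r\}=\bigcap_{z\in Z}z^{-1}\mathscr D_r$ is nonempty and compact, and $f_Z$ is continuous on it. So a minimum $\rho_0<1$ is attained.

Suppose that $\omega\ne\omega_0$ and $f_T(\omega)\le\rho_0$. Put $\omega_t:=(1-t)\omega_0+t\omega$ for $0<t<1$.

- If $z\in T$, then $\omega_0z$ and $\omega z$ are distinct points of the disk $\mathscr D_{\rho_0}$, so $\omega_tz$ lies in its interior.
- If $z\in Z\setminus T$, then $\omega_0z$ already lies in the interior, and so does $\omega_tz$ for small $t$.

As $Z$ is finite, $f_Z(\omega_t)<\rho_0$ for small $t$, a contradiction. □

**Theorem 3.1.** *Under the Main Assumption the following hold.*

(i) *Every nonempty $Z\subset V$ has exactly one optimal cc, denoted by $\mathscr C_Z$. It is $\mathscr C(\omega_0,\rho_0)$, where $\omega_0$ is the unique minimizer of $f_Z$ and $\rho_0=f_Z(\omega_0)$. The set $T$ of points of $Z$ lying on $\mathscr C_Z$ is nonempty, and*

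$$\mathscr C_Z=\mathscr C_T.\tag{3.2}$$

(ii) *The circle $\mathscr C^*:=\mathscr C_V$ is the unique optimal cc of $\mathscr H$. Problems I and II have the same unique solution $\omega^*$ and the same minimum $\rho^*<1$. These are given by (2.2) in terms of the center $c^*$ and radius $R^*$ of $\mathscr C^*$.*

**Proof.** (i) Take $\omega_0,\rho_0,T$ as in Lemma 3.1. Then $T\ne\emptyset$, and $\omega_0\ne0$ because $f_Z(0)=1$. Since $f_Z\ge f_T$, (3.1) shows that $\omega_0$ is the only minimizer of $f_Z$. By Lemma 2.1, $\mathscr C(\omega_0,\rho_0)$ is a *cc* of both $Z$ and $T$, and any *cc* $\mathscr C(\omega,\rho)$ of either set satisfies $\rho\ge f_T(\omega)\ge\rho_0$. By (3.1), $\rho=\rho_0$ forces $\omega=\omega_0$. Hence $\mathscr C(\omega_0,\rho_0)$ is the only optimal *cc* of each of the two sets.

(ii) Disks are convex, so $V$, $\sigma(A)$ and $\mathscr H$ have the same *cc*'s. By Lemma 2.1, the functions $f_V$, $f_{\sigma(A)}$ and $f_{\mathscr H}$ therefore agree wherever one of them is less than $1$. Now apply (i) to $Z=V$. □

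## 4. The elements of $\mathscr C^*$ and the algorithm

The optimal *cc* of a single point is that point, with radius zero. For $i\ne j$, call $\mathscr C_{i,j}:=\mathscr C_{\{z_i,z_j\}}$ a *two-point optimal cc*.

**Theorem 4.1.** *Under the Main Assumption, $\mathscr C_{i,j}$ passes through $z_i$ and $z_j$. Its center, radius and ratio are*

$$c_{i,j}=\frac{(|z_i|+|z_j|)z_iz_j}{|z_i|z_j+z_i|z_j|},\qquad R_{i,j}=\frac{|z_i|\,|z_j|\,|z_j-z_i|}{\bigl||z_i|z_j+z_i|z_j|\bigr|},\qquad \lambda_{i,j}=\frac{|z_j-z_i|}{|z_i|+|z_j|}.\tag{4.1}$$

**Proof.** Since $h(1/u)=h(u)$, the substitution $\omega\mapsto1/(\omega z_iz_j)$ interchanges $h(\omega z_i)$ and $h(\omega z_j)$. It therefore preserves $f_{\{z_i,z_j\}}$ and fixes its unique minimizer. Writing $\mathscr C_{i,j}=\mathscr C(\omega,\rho)$, we get

$$\omega^2z_iz_j=1.\tag{4.2}$$

Put $u:=\omega z_i$, so that $\omega z_j=1/u$. Then $h(u)=h(1/u)=\rho<1$, so both points lie on the circle and $\operatorname{Re}u>0$. By (2.1), $\gamma=(|u|^2+1)/(u+\bar u)$. Hence

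$$c_{i,j}=\frac{\gamma}{\omega}=\frac1\omega\cdot\frac{|u|+|u|^{-1}}{|u|u^{-1}+u|u|^{-1}}=\frac{|z_i|+|z_j|}{\omega^2\left(|z_i|z_j+z_i|z_j|\right)}.$$

In view of (4.2), this is the first formula. The other two follow from

$$c_{i,j}-z_i=\frac{z_i|z_j|(z_j-z_i)}{|z_i|z_j+z_i|z_j|}.\qquad\square$$

**Remark 4.1.** The geometric descriptions of $c_{i,j}$ given in [8] can be read off at once.

- It lies on the perpendicular bisector of $[z_i,z_j]$. By optimality it minimizes $|c-z_i|/|c|$ on that line.
- It lies on the bisector of the angle at the origin between $z_i$ and $z_j$. Indeed $\omega c_{i,j}=\gamma>0$, while $u$ and $1/u$ have opposite arguments in $(-\pi/2,\pi/2)$.
- If $0,z_i,z_j$ are not collinear, it lies on the circle through them, because $1/c_{i,j}=(|z_i|z_i^{-1}+|z_j|z_j^{-1})/(|z_i|+|z_j|)$ is collinear with $1/z_i$ and $1/z_j$.

**Theorem 4.2.** *Under the Main Assumption, let $l\ge2$. Then $\mathscr C^*$ passes through at least two vertices of $\mathscr H$. Moreover:*

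(i) *If some $\mathscr C_{i,j}$ is a cc of $\mathscr H$, then $\mathscr C_{i,j}=\mathscr C^*$ and $\lambda_{i,j}=\max_{p\ne q}\lambda_{p,q}$. Every pair attaining this maximum gives the same circle $\mathscr C^*$.*

(ii) *Otherwise $\mathscr C^*$ passes through at least three vertices. It is the unique circle of least ratio among the cc's of $\mathscr H$ that do so.*

**Proof.** Let $T$ be the set of vertices on $\mathscr C^*$. By (3.2), $\mathscr C^*=\mathscr C_T$. If $T$ were a single point, $\mathscr C^*$ would have radius zero and could not capture two vertices. If $T=\{z_i,z_j\}$, then $\mathscr C_{i,j}=\mathscr C^*$ is a *cc* of $\mathscr H$. This proves the first assertion and, since $\mathscr C^*$ is the unique optimal *cc*, also (ii).

Let $\lambda^*$ be the ratio of $\mathscr C^*$. As $\mathscr C^*$ is a *cc* of every pair $\{z_p,z_q\}$, Theorem 3.1 gives $\lambda_{p,q}\le\lambda^*$, with equality only if $\mathscr C_{p,q}=\mathscr C^*$. If $\mathscr C_{i,j}$ is a *cc* of $\mathscr H$, then also $\lambda^*\le\lambda_{i,j}$. Thus $\lambda_{i,j}=\max_{p\ne q}\lambda_{p,q}=\lambda^*$, and (i) follows. □

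For completeness we record the circle through three distinct vertices $z_i,z_j,z_k$. They are not collinear, and

$$\Delta:=\bar z_i(z_j-z_k)+\bar z_j(z_k-z_i)+\bar z_k(z_i-z_j)$$

has modulus four times the area of their triangle. The center and radius are

$$\begin{aligned}c_{i,j,k}&=\frac{|z_i|^2(z_j-z_k)+|z_j|^2(z_k-z_i)+|z_k|^2(z_i-z_j)}{\Delta},\\ R_{i,j,k}&=\frac{|z_i-z_j|\,|z_j-z_k|\,|z_k-z_i|}{|\Delta|}.\end{aligned}\tag{4.3}$$

For the center, write $|z|^2-c\bar z-\bar cz=R^2-|c|^2$ at $z=z_i,z_j,z_k$, multiply by $z_j-z_k$, $z_k-z_i$, $z_i-z_j$ respectively, and add. The radius is the product of the sides divided by four times the area.

Theorems 3.1, 4.1 and 4.2 now establish the algorithm of [8], which we state as follows.

**The Algorithm**

*Step 1.* If $l=1$, return $\omega^*=1/z_1$ and $\rho^*=0$.

*Step 2.* If $l\ge2$, choose any pair $i\ne j$ maximizing $|z_i-z_j|/(|z_i|+|z_j|)$ and compute $c_{i,j}$ and $R_{i,j}$ from (4.1). If $|z_m-c_{i,j}|\le R_{i,j}$ for all $m$, then $\mathscr C^*=\mathscr C_{i,j}$. This always happens when $l=2$.

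*Step 3.* If that test fails, compute the circles (4.3) for all $i<j<k$. Keep those with $|z_m-c_{i,j,k}|\le R_{i,j,k}<|c_{i,j,k}|$ for all $m$. At least one is kept, and the one of least ratio is $\mathscr C^*$.

*Step 4.* Return the values $\omega^*$ and $\rho^*$ that (2.2) assigns to $\mathscr C^*$.

## 5. Concluding remarks

Three further facts follow under the Main Assumption.

(i) The argument also solves the classical extrapolation problem $\min_{\tau\in\mathbb C}\max_{a\in\mathscr H}|1-\tau a|$ of [6]. For $\tau\ne0$ and $0\le\lambda<1$, the inequality $|1-\tau a|\le\lambda$ describes the disk with center $1/\tau$ and ratio $\lambda$. So the unique minimizer is $1/c^*$ and the minimum is $R^*/|c^*|$.

(ii) If $\mathscr H$ is symmetric about the real axis, then $f_{\mathscr H}(\bar\omega)=f_{\mathscr H}(\omega)$. By uniqueness, $\omega^*$ is real.

(iii) If $\mathscr H=[b_1,b_2]$ with $0<b_1<b_2$, then (4.2) and $\operatorname{Re}(\omega^*b_1)>0$ give $1/\omega^*=\sqrt{b_1b_2}$. This is the parameter of [1], and it is the case of the theorem that [8, Section 5] applies to indefinite linear systems.
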